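# Sharp Bounds on the Ill-Conditioning of the Gradient-Enhanced Gaussian Covariance Matrix from Its Gradient-Free Counterpart

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradients make a Gaussian process (GP) more accurate, but they worsen the conditioning of its covariance matrix. This paper determines by how much, for the Gaussian kernel, arbitrary data points, and no nugget. Let $\lambda$ be the smallest eigenvalue of the gradient-free matrix and $v$ the minimum distance between points, capped at one. In dimension $d$, the smallest eigenvalue of the diagonally scaled gradient-enhanced matrix is shown to be at least $C_\epsilon^{-d}v^2\lambda^{4+\epsilon}$. The fourth power, the factor $v^2$, and the exponential dependence on $d$ are each proved to be necessary. If the correlation lengths of the gradient-enhanced GP are divided by $\tau>\sqrt2$, then the sharp bound $c_\tau\lambda^3$ holds for every dimension and number of points. This threshold is exact. For $\tau\le\sqrt2$ the gradient-enhanced matrix can be arbitrarily close to singular while $\lambda$ is arbitrarily close to one.

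**Keywords** Gaussian process · Covariance matrix · Condition number · Hermite interpolation

**Mathematics Subject Classification (2020)** 15A12 · 60G15 · 65D12

## 1 Introduction

Gaussian processes (GPs) are a standard way to build surrogates of expensive functions. When gradients are available at $n_x$ points in $d$ dimensions, the covariance matrix $\mathsf K$ of order $n_x$ is replaced by a gradient-enhanced matrix $\mathsf K_\nabla$ of order $n_x(d+1)$. The larger matrix is often far closer to singular, a phenomenon studied by He and Chien [10].

Several remedies are in use. Marchildon and Zingg bound the condition number by combining a nugget with a rescaling of the data [12], or with a diagonal preconditioner [13]. They show in [12] that the nugget for $\mathsf K$ can also serve for $\mathsf K_\nabla$. However, their estimates give no positive lower bound on the eigenvalues of $\mathsf K_\nabla$ itself unless it is diagonally dominant. Dalbey [7] instead discards points, which are ranked with a pivoted Cholesky factorization of the small matrix $\mathsf K$. Both approaches raise the same question: to what extent does the conditioning of $\mathsf K$ control that of $\mathsf K_\nabla$?

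Existing eigenvalue bounds are geometric and do not answer this. For $\mathsf K$, the estimates in [8,17] use the minimum distance $v_{\min}$ between points and decay like $e^{-O(d^2/v_{\min}^2)}$. They treat a single close pair as if it were a fine grid. For the related confluent Vandermonde matrices there are bounds in one dimension [3,9] and for separated nodes in several dimensions [11]. Wenzel and Iske [17] compare the gradient-free matrices of two finitely smooth kernels. We are not aware of a sharp comparison of $\mathsf K_\nabla$ with $\mathsf K$ for arbitrary points.

This paper provides such a comparison. Let $\lambda$ be the smallest eigenvalue of $\mathsf K$. Let $\mu_\tau$ be the smallest eigenvalue of the diagonally preconditioned $\mathsf K_\nabla$ after the correlation lengths are divided by $\tau$, so that $\tau=1$ leaves the hyperparameters unchanged. With $v=\min(1,v_{\min})$, we prove

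$$\mu_\tau\ge\tfrac14\min(1,\tau^2-2)\,\lambda^3\qquad\text{for }\tau>\sqrt2,\tag{1}$$

$$\mu_\tau\ge C(\tau,\epsilon)^{-d}\,v^2\lambda^{p(\tau)+\epsilon}\qquad\text{for }\tau,\epsilon>0,\quad\text{where }p(\tau)=\max(2,4/\tau^2).\tag{2}$$

We also prove that the threshold $\sqrt2$ and the exponents of $\lambda$ and $v$ are optimal, and that the exponential factor is necessary when $\tau<\sqrt2$.

Some of the ingredients are classical. Squaring a Lagrange function is Hermite's device. It underlies [9], and it has an algebraic counterpart in bounds for the square of an ideal of points [6]. Passing to band-limited interpolants follows Narcowich and Ward [15]. The factor $\tau^2=2$ has a complex analogue in the theorem of Brekke and Seip [5], where a double node counts twice toward the critical density of the Fock space. By Eq. (2), real points in a fixed dimension have no such threshold. Our counterexamples show that it appears as $d$ grows.

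Sections 2 and 3 set up the notation and the function spaces. Section 4 proves Eq. (1) and identifies its threshold, while Section 5 treats Eq. (2). The use and limits of the results are discussed in Section 6. The longer proofs are collected in Sections 8 and 9.

## 2 Notation

A design $\mathsf X$ consists of distinct points $x_1,\dots,x_{n_x}\in\mathbb R^d$ with $n_x\ge2$. The $i$-th coordinate of $x$ is $x^{(i)}$, and $|\cdot|$ is the Euclidean norm. Matrices are written in sans-serif, $\kappa$ is the spectral condition number, and $\succeq$ is the positive semidefinite order. Throughout,

$$s=\tau^2,\qquad\lambda=\lambda_{\min}(\mathsf K(\mathsf X)),\qquad\Lambda=\lambda_{\max}(\mathsf K(\mathsf X)),\qquad\mu_\tau=\lambda_{\min}(\mathsf K_\nabla(\tau\mathsf X)).\tag{3}$$

Functions $f_j$ with $f_j(x_l)=\delta_{jl}$ are called cardinal functions. Finally, $\operatorname{sinc}z=(\sin z)/z$.

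## 3 The Gaussian kernel and its function space

The Gaussian kernel with hyperparameters $\theta_i>0$ is $\exp(-\sum_i\theta_i(x^{(i)}-y^{(i)})^2)$. Multiplying the $i$-th coordinate by $\sqrt{2\theta_i}$ turns it into $k_1$, where

$$k_t(x,y)=e^{-t|x-y|^2/2}.$$

This leaves $\mathsf K$ unchanged and gives $\mathsf K_\nabla$ a unit diagonal, as the preconditioner of [13] does. We measure all distances in these coordinates, so anisotropic hyperparameters are covered. Then $\mathsf K_{jl}=k_1(x_j,x_l)$, and the $(j,l)$ block of $\mathsf K_\nabla(\tau\mathsf X)$ is

$$\begin{bmatrix}1&\tau r^T\\-\tau r&\mathsf I-s\,rr^T\end{bmatrix}e^{-s|r|^2/2},\qquad r=x_j-x_l.\tag{4}$$

This is the preconditioned matrix for the hyperparameters $s\boldsymbol\theta$. The submatrix of the closest pair gives $\lambda\le v^2\le1\le\Lambda$. Embedding a design in a higher dimension preserves $\mathsf K$ and cannot increase $\mu_\tau$.

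Let $\mathcal H(q)$ be the reproducing kernel Hilbert space of a kernel $q$. We write $\mathcal H_t=\mathcal H(k_t)$, with norm $\|\cdot\|_t$. This space is translation invariant, and by [14] it consists of the functions

$$f=e^{-t|x|^2/2}F,\qquad F=\sum_\alpha F_\alpha x^\alpha,\qquad\|f\|_t^2=\sum_\alpha\alpha!\,t^{-|\alpha|}F_\alpha^2<\infty.\tag{5}$$

The Cauchy–Schwarz inequality shows that $F$ and $f$ extend to entire functions with

$$|F(z)|\le\|f\|_te^{t|z|^2/2},\qquad|f(x+\mathrm iy)|\le\|f\|_te^{t|y|^2}.\tag{6}$$

Eq. (5) also gives

$$f(x_0)^2+|\nabla f(x_0)|^2/t\le\|f\|_t^2,\tag{7}$$

with equality when $f$ is an affine function times $k_t(\cdot,x_0)$.

If $q(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\hat q(\omega)\,d\omega$ and $f(x)=\int e^{\mathrm i\omega\cdot x}\hat f(\omega)\,d\omega$, then [16, Chapter 10]

$$\|f\|_{\mathcal H(q)}^2=\int|\hat f|^2/\hat q\;d\omega.\tag{8}$$

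The spectral density of $k_t$ is $\gamma_t(\omega)=(2\pi t)^{-d/2}e^{-|\omega|^2/(2t)}$. Hence

$$\|f\|_1\le e^{R^2/4}\|f\|_{L^2}\quad\text{if }\hat f\text{ vanishes for }|\omega|>R.\tag{9}$$

Aronszajn's product theorem [1] states that multiplication is a contraction from $\mathcal H(q)\otimes\mathcal H(q')$ to $\mathcal H(qq')$. Suppose that $\mathsf Q=[q(x_j,x_l)]\succeq\ell\,\mathsf I$ with $\ell>0$. The minimum-norm cardinal functions $f_j\in\mathcal H(q)$ have Gram matrix $\mathsf Q^{-1}$, and therefore

$$\Big\|\sum_jf_jg_j\Big\|^2_{\mathcal H(qq')}\le\sum_{j,l}(\mathsf Q^{-1})_{jl}\langle g_j,g_l\rangle_{\mathcal H(q')}\le\frac1\ell\sum_j\|g_j\|^2_{\mathcal H(q')}.\tag{10}$$

The following standard lemma converts eigenvalue bounds into interpolation problems.

**Lemma 1** *The number $1/\mu_\tau$ is the smallest constant $M$ such that all data $a_j\in\mathbb R$, $b_j\in\mathbb R^d$ admit $u\in\mathcal H_s$ with*

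$$u(x_j)=a_j,\qquad\nabla u(x_j)=\tau b_j,\qquad\|u\|_s^2\le M\sum_j(a_j^2+|b_j|^2).$$

*In addition, $1/\lambda\le\sum_j\|f_j\|_1^2$ for any cardinal functions $f_j\in\mathcal H_1$.*

*Proof* Eq. (4) is the Gram matrix in $\mathcal H_s$ of the linearly independent functionals $u(x_j)$ and $\tau^{-1}\partial_iu(x_j)$. The minimum-norm interpolant of a data vector $c$ thus has squared norm $c^T\mathsf K_\nabla^{-1}c$. In the same way $\|f_j\|_1^2\ge(\mathsf K^{-1})_{jj}$, and $1/\lambda\le\operatorname{tr}\mathsf K^{-1}$. ∎

## 4 Bounding $\kappa(\mathsf K_\nabla)$ independently of the dimension

### 4.1 The case $\tau>\sqrt2$

When $s>2$, the kernel $k_s$ is the product of two copies of $k_1$ and a third Gaussian. The next proposition uses the first two factors to isolate a point and the third to set the gradient there.

**Proposition 1** *Eq. (1) holds for every design. For $s>1$ we also have*

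$$\lambda_{\max}(\mathsf K_\nabla(\tau\mathsf X))\le\frac{s}{s-1}\Lambda.\tag{11}$$

*In particular, $\kappa(\mathsf K_\nabla(\sqrt3\,\mathsf X))\le6\Lambda/\lambda^3\le6\,\kappa(\mathsf K(\mathsf X))^3$.*

*Proof* Let $\sigma=s-2>0$, and let $f_j\in\mathcal H_1$ be the minimum-norm cardinal functions. The data in Lemma 1 are interpolated by $u=\sum_jf_j^2g_j$, where

$$g_j(x)=\big[a_j+(\tau b_j-2a_j\nabla f_j(x_j))\cdot(x-x_j)\big]k_\sigma(x,x_j).$$

Eq. (7) gives $|\nabla f_j(x_j)|^2\le1/\lambda-1$. Using Eq. (7) again, with the Cauchy–Schwarz inequality,

$$\|g_j\|_\sigma^2\le\Big(1+\frac{s+4/\lambda-4}{\sigma}\Big)(a_j^2+|b_j|^2).$$

The first factor equals $(2\sigma-2+4/\lambda)/\sigma$, which is at most $4/(\lambda\min(1,\sigma))$. Two applications of Eq. (10) give $\|u\|_s^2\le\lambda^{-2}\sum_j\|g_j\|_\sigma^2$, and Eq. (1) follows.

For Eq. (11), put $t=s-1$. Let $\mathsf M$ be the Gram matrix in $\mathcal H_t$ of the functionals $u(x_j)$ and $(\tau/t)\partial_iu(x_j)$. The blocks $\mathsf K_{jl}\mathsf M_{jl}$ agree with Eq. (4), except that $\mathsf I$ is replaced by $(s/t)\mathsf I$. They therefore form a matrix that dominates $\mathsf K_\nabla(\tau\mathsf X)$. For a block vector $c$, the matrix $\mathsf N=[c_j^T\mathsf M_{jl}c_l]$ is positive semidefinite with trace at most $(s/t)|c|^2$. Thus $c^T\mathsf K_\nabla c\le\operatorname{tr}(\mathsf{KN})\le\Lambda(s/t)|c|^2$. ∎

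### 4.2 The case $\tau\le\sqrt2$

The counterexamples use additional coordinates to imitate observations at prescribed locations. The following lemma shows that this costs little in $\lambda$, however crowded those locations are.

**Lemma 2** *There is an integer $A$ for which the following holds whenever $0<s\le2$ and the integer $N$ exceeds an absolute constant. Let $Z\subset\mathbb R^{d_0}$ be a nonempty set of at most $N$ zeros of some $f\in\mathcal H_1$ with $f(0)=1$. Then there is a design in $\mathbb R^{d_0}\times\mathbb R^{AN}$ that contains the origin and has two properties:*

*(a) $\lambda\ge\min(\|f\|_1^{-2},\,1-5/N)$.*

*(b) If $u\in\mathcal H_s$ and its gradient vanish at all design points other than the origin, then $|u(z,0)|$ and $|\partial_iu(z,0)|$ are at most $2e^{-N}\|u\|_s$ for $z\in Z$ and $i\le d_0$.*

*Proof* See Section 8.1.

Suitable choices of $f$ then exclude any dimension-free bound $\mu_\tau\ge\phi(\lambda)$ with $\phi$ positive and nondecreasing.

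**Proposition 2** *Let $0<\epsilon<1$.*

*(a) For $0<\tau\le\sqrt2$ there is a design with $\lambda\ge1-\epsilon$ and $\mu_\tau\le\epsilon$.*

*(b) For $0<\tau<\sqrt2$ there is $c(\tau)>0$ such that, for every sufficiently large $d$, some design in $\mathbb R^d$ has $\lambda\ge1-\epsilon$ and $\mu_\tau\le e^{-c(\tau)d}$.*

*Proof* See Sections 8.2 and 8.3.

## 5 Bounding $\kappa(\mathsf K_\nabla)$ in a fixed dimension

### 5.1 Two preliminary relations

The first lemma shows that $\Lambda$ is negligible on the scale of powers of $1/\lambda$.

**Lemma 3** *For $0<\eta\le\frac18$, every design satisfies $\Lambda\le4(1-e^{-\eta})^{-d}(2/\lambda)^\eta$.*

*Proof* Move any one design point to the origin, and let $N(r)$ be the number of points with $|x|\le r$. Put $m=\lfloor2r^2+\ln(2/\lambda)\rfloor$ and expand

$$k_1(x,y)=e^{-(|x|^2+|y|^2)/2}\sum_{i\ge0}\frac{(x\cdot y)^i}{i!}.\tag{12}$$

The submatrix of $\mathsf K$ for these points splits as $\mathsf A+\mathsf B$, according to $i\le m$ and $i>m$. Both parts are positive semidefinite. Counting monomials gives

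$$\operatorname{rank}\mathsf A\le\sum_\alpha e^{\eta(m-|\alpha|)}=e^{\eta m}(1-e^{-\eta})^{-d}.$$

The diagonal entries of $\mathsf B$ are at most $e^{(e-1)r^2-m-1}\le\lambda/2$. The quadratic form of $\mathsf B$ is at least $\lambda$ on unit vectors in the null space of $\mathsf A$. Hence

$$\lambda(N(r)-\operatorname{rank}\mathsf A)\le\operatorname{tr}\mathsf B\le\lambda N(r)/2,$$

and so $N(r)\le2(1-e^{-\eta})^{-d}(2/\lambda)^\eta e^{2\eta r^2}$.

The row of $\mathsf K$ for the chosen point has sum $\int_0^\infty N(r)re^{-r^2/2}dr$. Since $\int_0^\infty re^{-(1-4\eta)r^2/2}dr\le2$, Gershgorin's theorem gives the result. ∎

The second lemma avoids the large factor $\nabla f_j(x_j)$ in the proof of Proposition 1. It does so by constructing cardinal functions that are stationary at their own point.

**Lemma 4** *Let $q$ be a smooth real positive semidefinite kernel with $q(x,x)=1$, and let the eigenvalues of $\mathsf Q=[q(x_j,x_l)]$ lie in $[\ell,\bar\ell]$ with $\ell>0$. For $\sigma>0$ and any data $a_j,b_j$, there is a function with $u(x_j)=a_j$, $\nabla u(x_j)=b_j$, and*

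$$\|u\|^2_{\mathcal H(q^2k_\sigma)}\le\frac{25\,\bar\ell}{\min(1,\sigma)\,v^2\ell^2}\sum_j(a_j^2+|b_j|^2).$$

*Proof* Let $f_j\in\mathcal H(q)$ be the minimum-norm cardinal functions. Put $e_j=k_\sigma(\cdot,x_j)$ and $B^2=\bar\ell/(\min(1,\sigma)v^2\ell)\ge1$. Define

$$w_j(x)=e_j(x)\Big[q(x,x_j)-\sum_{l\ne j}\mathsf Q_{lj}f_l(x)\frac{(x-x_j)\cdot(x_l-x_j)}{|x_l-x_j|^2}\Big].$$

Then $w_j(x_l)=\delta_{jl}$. Moreover $\nabla w_j(x_j)=0$, because $e_j$ and $q(\cdot,x_j)$ are maximal at $x_j$ and every term of the sum has two factors that vanish there. Since $\sum_l\mathsf Q_{lj}^2=(\mathsf Q^2)_{jj}\le\bar\ell$, Eqs. (7) and (10) give

$$\|w_j\|_{\mathcal H(qk_\sigma)}\le1+\Big(\frac1\ell\sum_{l\ne j}\frac{\mathsf Q_{lj}^2}{\sigma v^2}\Big)^{1/2}\le2B.$$

Now set

$$h_j=2a_jw_j+f_je_j\,[\,b_j\cdot(x-x_j)-a_j],\qquad u=\sum_jf_jh_j.$$

We have $h_j(x_l)=a_j\delta_{jl}$ and $\nabla h_j(x_j)=b_j-a_j\nabla f_j(x_j)$, so $u$ interpolates the data. Finally, $\|h_j\|_{\mathcal H(qk_\sigma)}\le5B(a_j^2+|b_j|^2)^{1/2}$, and Eq. (10) gives the stated bound. ∎

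### 5.2 The fourth-power bound

We now apply Lemma 4 to a band-limited version of the Gaussian kernel.

**Proposition 3** *For $\tau>0$ and $\epsilon>0$ there is a constant $C(\tau,\epsilon)$ such that Eq. (2) holds for every $d$ and every design in $\mathbb R^d$.*

*Proof* Take $0<\eta\le\frac18$ and $0<t\le2$ with $t<s$, and put $\sigma=s-t$. Define $R$ by

$$e^{(1-\eta)R^2/2}=2\eta^{-d/2}\Lambda/\lambda.$$

For $|\omega|>R$ we then have $\gamma_1\le\frac{\lambda}{2\Lambda}\gamma_{1/\eta}$. The matrix of $k_{1/\eta}$ has nonnegative entries no larger than those of $\mathsf K$, so its norm is at most $\Lambda$. Deleting the frequencies $|\omega|>R$ from $k_1$ thus subtracts from $\mathsf K$ a positive semidefinite matrix of norm at most $\lambda/2$.

The truncated kernel has a constant diagonal value in $[\frac12,1]$. Dividing by this value gives a kernel $q$ to which Lemma 4 applies, with $\ell=\lambda/2$ and $\bar\ell=2\Lambda$. The spectral density of $q^2$ satisfies

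$$\hat q*\hat q\le4\gamma_2\mathbf 1_{|\omega|\le2R}\le4e^{(2/t-1)R^2}\gamma_t.$$

Convolving with $\gamma_\sigma$ and using Eq. (8) gives $\|u\|_s^2\le4e^{(2/t-1)R^2}\|u\|^2_{\mathcal H(q^2k_\sigma)}$. By Lemmas 1 and 4,

$$\frac1{\mu_\tau}\le\frac{800\max(1,s)\,\Lambda}{\min(1,\sigma)\,v^2\lambda^2}\Big(\frac{2\eta^{-d/2}\Lambda}{\lambda}\Big)^{(4/t-2)/(1-\eta)}.$$

After Lemma 3 is inserted, the right side is at most $C^dv^{-2}\lambda^{-\beta}$, where $C$ depends only on $s,t,\eta$ and

$$\beta=2+\eta+\frac{1+\eta}{1-\eta}\Big(\frac4t-2\Big).$$

This exponent tends to $p(\tau)$ as $\eta\to0$ and $t\to\min(s,2)$. ∎

**Corollary 1** *For the same points and hyperparameters, and any $\epsilon>0$,*

$$\kappa(\mathsf K_\nabla)\le C_\epsilon^d\,v^{-2}\kappa(\mathsf K)^{4+\epsilon}\le C_\epsilon^d\,\kappa(\mathsf K)^{5+\epsilon}.$$

*Proof* Since $\gamma_1\le2^{d/2}\gamma_2$, Eq. (8) gives $\|u\|_2^2\le2^{d/2}\|u\|_1^2$. Eq. (11) with $s=2$ then yields

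$$\sum_j\big(u(x_j)^2+|\nabla u(x_j)|^2\big)\le4\Lambda\|u\|_2^2\le2^{d/2+2}\Lambda\|u\|_1^2.$$

Thus $\lambda_{\max}(\mathsf K_\nabla)\le2^{d/2+2}\Lambda$. Now use Proposition 3 with $\tau=1$, together with $\lambda\le v^2\le1\le\Lambda$. ∎

*Remark 1* When all $a_j$ are zero, the functions $w_j$ drop out of Lemma 4, and the factor $v^2$ disappears with them. The gradient block of $\mathsf K_\nabla^{-1}$ is the inverse of the Schur complement $\mathsf S$ of $\mathsf K$, which is the covariance of the gradients given the function values. Hence $\lambda_{\min}(\mathsf S)\ge C_\epsilon^{-d}\lambda^{4+\epsilon}$.

### 5.3 Sharpness of the exponents

Fix $\tau$ and $d$. A pair $\alpha,\beta\ge0$ is called *admissible* if for each $\epsilon>0$ there is $c>0$ such that $\mu_\tau\ge c\,v^\alpha\lambda^{\beta+\epsilon}$ for all designs in $\mathbb R^d$. Proposition 3 shows that $(2,p(\tau))$ is admissible. The next proposition shows that this pair and the cube in Eq. (1) are both optimal.

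**Proposition 4** *Let $(\alpha,\beta)$ be admissible.*

*(a) In every dimension, $\beta\ge p(\tau)$ and $\alpha/2+\beta\ge3$.*

*(b) If $d\ge3$ and $\beta=p(\tau)$, then $\alpha\ge2$.*

*(c) If $d\ge3$, $\tau=1$, and $\alpha=0$, then $\beta\ge33/7$.*

*Proof* See Section 9.

## 6 Results and discussion

### 6.1 A test that does not form $\mathsf K_\nabla$

Given hyperparameters $\boldsymbol\theta$ and a threshold $\kappa_{\max}$, Proposition 1 justifies the following steps.

1. Form the gradient-free matrix with the hyperparameters $\boldsymbol\theta/3$.
2. Compute its extreme eigenvalues $\lambda$ and $\Lambda$.
3. If $6\Lambda/\lambda^3\le\kappa_{\max}$, then the preconditioned $\mathsf K_\nabla(\boldsymbol\theta)$ has condition number at most $\kappa_{\max}$ without a nugget.

The test costs $O(n_x^2d+n_x^3)$ operations, against $O(n_x^3d^3)$ for a dense factorization of $\mathsf K_\nabla$. It is a sufficient condition and can be conservative. The divisor 3 may be replaced by any number greater than 2, with a different constant. By Proposition 2, no divisor of 2 or less allows a lower bound on $\lambda$ to certify $\mathsf K_\nabla$ in all dimensions.

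### 6.2 Scope of the results

Corollary 1 gives the exponent $4+o(1)$ whenever $d$ is fixed and $v=\lambda^{o(1)}$, and long equispaced designs attain it. Proposition 4(c) shows that very close pairs can force a larger exponent.

Two questions are not settled here. First, if $v$ is omitted from the bound at $\tau=1$, the best exponent is only shown to lie in $[33/7,5]$ for $d\ge3$ and in $[4,5]$ for $d\le2$. Second, the designs in Proposition 2 have large $\Lambda$, so they do not exclude dimension-free bounds for $\tau\le\sqrt2$ that use both $\lambda$ and $\Lambda$. The constant $A$ in Lemma 2 is also very large. These designs mark the limit of what can be proved and are not typical of practice.

## 7 Conclusions

For the Gaussian kernel, the gradient-free covariance matrix controls the gradient-enhanced one on every design. With unchanged hyperparameters, the smallest eigenvalue can fall from $\lambda$ to about $v^2\lambda^4$ and no further, apart from an unavoidable factor that is exponential in the dimension. A bound in terms of $\lambda$ alone holds in all dimensions exactly when the correlation lengths are shortened by more than $\sqrt2$, and its sharp form is cubic.

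## 8 Proofs for Section 4

### 8.1 Proof of Lemma 2

For independent uniform unit vectors $\xi,\xi'\in\mathbb R^{AN}$ we use the standard bounds

$$\mathbb E\,e^{t\xi\cdot\xi'}\le e^{t^2/(2AN)},\qquad\mathbb P(|\xi\cdot\xi'|>t)\le2e^{-ANt^2/2}.\tag{13}$$

Let $w_j=N+j$ for $1\le j\le N$, and let $D=\lceil e^{17N}\rceil$. For each $z\in Z$ and each $j$, draw a set $Y_{z,j}$ of $D$ uniform points on the sphere $|y|^2=w_j$ in $\mathbb R^{AN}$, with all draws independent. The design consists of the origin and the points $(z,y)$ with $y\in Y_{z,j}$. It has at most $e^{18N}$ points.

For large $A$ and $N$, the following two events hold together with positive probability.

(i) The directions of any two sampled vectors have an inner product of modulus at most $e^{-38}$. This follows from Eq. (13) and a union bound.

(ii) For all $z,j$ and all $g=e^{-s|y|^2/2}G$ with $\|g\|_s\le1$, the average of $G$ over $Y_{z,j}$ is within $e^{-6N}$ of its average over the sphere. Indeed, the functional $g\mapsto G(y)$ has squared norm $e^{sw_j}\le e^{4N}$. The difference of the two averaging functionals thus has expected squared norm at most $e^{4N}/D$. By Markov's inequality, (ii) fails with probability at most $N^2e^{-N}$.

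Fix an outcome for which both events hold.

*Property (a).* Let $\pi_i(y)=e^{-|y|^2}|y|^{2i}/i!$, and let $\xi,\xi'$ now denote the directions of $y,y'$. By Eq. (12),

$$k_1(y,y')-k_1(y,0)k_1(y',0)=\sum_{i\ge1}\sqrt{\pi_i(y)\pi_i(y')}\,(\xi\cdot\xi')^i.\tag{14}$$

Every term is positive semidefinite. For $i\ge N/2$, event (i) and Gershgorin's theorem give $[(\xi\cdot\xi')^i]\succeq(1-e^{-N})\mathsf I$ on the sampled vectors. Chebyshev's inequality for the Poisson distribution gives $\sum_{i\ge N/2}\pi_i(y)\ge1-4/N$. The matrix of Eq. (14) is therefore at least $(1-5/N)\mathsf I$. The same holds for its entrywise product with the correlation matrix $[k_1(z,z')]$.

Label the design points $(z_l,y_l)$, with $l=0$ for the origin. Since Eq. (14) vanishes when $y=0$,

$$c^T\mathsf Kc\ge\Big\|\sum_lc_lk_1(y_l,0)k_1(\cdot,z_l)\Big\|_1^2+(1-5/N)\sum_{l\ne0}c_l^2.$$

The function inside the norm has inner product $c_0$ with $f$. The first term is thus at least $c_0^2/\|f\|_1^2$, which proves (a).

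*Property (b).* Fix $z$, and suppose that a function $g$ as in (ii) vanishes on $Y_{z,j}$ for every $j$. The spherical mean $\bar G(w)=\mathbb E\,G(\sqrt w\,\xi)$ is entire in $w$, with $\bar G(0)=g(0)$ and $|\bar G(w_j)|\le e^{-6N}$. The reproducing kernel for $G$ is $e^{sy\cdot y'}$, so Eq. (13) gives

$$|\bar G(w)|^2\le\mathbb E\,e^{s|w|\xi\cdot\xi'}\le e^{2|w|^2/(AN)}.$$

For $A\ge2500$ it follows that $|\bar G|\le e^N$ on the circle $|w|=50N$.

Let $P$ be the Lagrange polynomial of $\bar G$ at $w_1,\dots,w_N$. Hermite's remainder formula on this circle gives

$$|\bar G(0)-P(0)|=\Big|\frac1{2\pi\mathrm i}\oint\frac{\bar G(w)}w\prod_j\frac{w_j}{w_j-w}\,dw\Big|\le e^N24^{-N}\le e^{-2N}.$$

The moduli of the Lagrange basis polynomials at zero sum to at most

$$\sum_j\frac{(2N)^{N-1}}{(j-1)!\,(N-j)!}=\frac{(4N)^{N-1}}{(N-1)!}\le e^{4N}.$$

Hence $|P(0)|\le e^{-2N}$ and $|g(0)|\le e^{-N}$.

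The space $\mathcal H_s$ on the product is the tensor product of the spaces on the two factors. By Eq. (7), the functions $u(z,\cdot)$ and $\partial_iu(z,\cdot)$ have norm at most $\sqrt2\|u\|_s$. Applying the last estimate to them proves (b). ∎

### 8.2 Proof of Proposition 2(a)

Choose $\eta>0$ with $(1+2\eta^2)^{-1}\ge1-\epsilon$. For an integer $m\ge2$, define $\rho>0$ by $\rho^m=\sqrt{m!}/\eta$. On $\mathbb R^2$ let

$$f=e^{-|z|^2/2}F,\qquad F(z)=1-(z^{(1)}/\rho)^m-\eta z^{(2)}.$$

Eq. (5) gives $\|f\|_1^2=1+2\eta^2$. Apply Lemma 2 to the first $N$ terms of a sequence that is dense in the real curve $F=0$. For large $N$, the resulting designs have $\lambda\ge1-\epsilon$.

Suppose that they all have $\mu_\tau>\epsilon$. Lemma 1 provides interpolants $u_N$ with $\partial_1u_N(0)=\tau$, all other data zero, and $\|u_N\|_s^2\le1/\epsilon$. Their restrictions to $\mathbb R^2\times\{0\}$ have a weak limit point $e^{-s|z|^2/2}G$ that obeys the same norm bound. By Lemma 2(b), both $G$ and $\partial_1G$ vanish at

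$$\big(\zeta,\,(1-(\zeta/\rho)^m)/\eta\big)$$

for all real $\zeta$. By analytic continuation, they vanish there for all complex $\zeta$.

It follows that $g(\zeta)=G(\zeta,0)=\sum_ig_i\zeta^i$ has a double zero wherever $\zeta^m=\rho^m$. In addition, $g_1=\tau$ and $\sum_ii!\,s^{-i}g_i^2\le1/\epsilon$. Averaging $g(\zeta)/\zeta$ and $g'(\zeta)$ over these zeros gives

$$\sum_{l\ge0}g_{lm+1}\rho^{lm}=0,\qquad\sum_{l\ge0}(lm+1)g_{lm+1}\rho^{lm}=0.$$

Eliminating the term $l=1$ leaves $g_1=\sum_{l\ge2}(l-1)g_{lm+1}\rho^{lm}$. The Cauchy–Schwarz inequality and $s\le2$ now give

$$\epsilon\le\sum_{l\ge2}(l-1)^2\eta^{-2l}t_l,\qquad t_l=\frac{2^{lm}(m!)^l}{(lm+1)!}.\tag{15}$$

From $\binom{2m}m\ge4^m/(2\sqrt m)$ we get $t_2\le m^{-1/2}$. For $l\ge2$,

$$\frac{t_{l+1}}{t_l}=\prod_{i=1}^m\frac{2i}{lm+1+i}\le\Big(\frac23\Big)^m.$$

The sum in Eq. (15) therefore tends to zero as $m\to\infty$. Choosing $m$ large at the outset gives a contradiction. ∎

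### 8.3 Proof of Proposition 2(b)

The argument is a quantitative form of Carlson's theorem [4] for double zeros. Since $s<2$, we can choose $\beta>2\pi$ with $\rho=s\beta/2<2\pi$. On $\mathbb R$ let

$$f=e^{-z^2/2}F,\qquad F(z)=\prod_{l>l_0}\Big(1-\frac{z^4}{\beta^2l^2}\Big).$$

The Taylor coefficients of $F$ are dominated in modulus by those of $\sinh(\pi z^2/\beta)/(\pi z^2/\beta)$, and hence by those of $e^{\pi z^2/\beta}$. For the last function, the sum in Eq. (5) with $t=1$ converges because $\pi/\beta<\frac12$. By dominated convergence, $\|f\|_1\to1$ as $l_0\to\infty$. Fix $l_0$ with $\|f\|_1^{-2}\ge1-\epsilon$.

Since $2\rho/\pi<4$, we can also fix an integer $B$ with

$$e^{3\rho+4}(2B+2)^{2\rho/\pi}(B/2)^{-4}\le e^{-2}.\tag{16}$$

For a large integer $m$, apply Lemma 2 with

$$Z=\{\pm\sqrt{\beta l}:l_0<l\le Bm\},\qquad N=B'm,$$

where the integer $B'\ge2B$ is chosen below. Then $\lambda\ge1-\epsilon$.

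Let $u$ be the minimum-norm interpolant with $u(0)=1$ and all other data zero, so that $U=\|u\|_s\le\mu_\tau^{-1/2}$. Put $G(z)=e^{sz^2/2}u(z,0)$ and

$$g(w)=\tfrac12\big(G(\sqrt{\beta w})+G(-\sqrt{\beta w})\big).$$

This function is entire, $g(0)=1$, and $|g(w)|\le Ue^{\rho|w|}$ by Eq. (6). Lemma 2(b) gives $|g(l)|+|g'(l)|\le e^{O(m)-N}U$ for $l_0<l\le Bm$. Here and below, the implied constants depend only on $\beta$ and $B$.

Let $P$ be the Hermite polynomial that matches $g$ and $g'$ at these integers, and let $R=2(B+1)m$. The nodes are consecutive integers. As in Section 8.1, their Lagrange basis polynomials are therefore $e^{O(m)}$ on $|w+m|\le R$. Each has a derivative of size $O(m)$ at its own node. Hermite's interpolation formula thus gives, for $B'$ large enough,

$$|P(w)|\le e^{O(m)-N}U\le e^{-m}U\qquad\text{for }|w+m|\le R.\tag{17}$$

On the half-disc $\operatorname{Re}\zeta\ge0$, $|\zeta|\le R$, consider the holomorphic function

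$$h(\zeta)=(g-P)(\zeta-m)\,\Pi(\zeta),\qquad\Pi(\zeta)=\prod_{l_0<l\le Bm}\Big(\frac{\zeta+l+m}{\zeta-l-m}\Big)^2.$$

Its first factor has modulus at most $2Ue^{\rho m+\rho|\zeta|}$. On the diameter, $|\Pi|=1$. On the arc, each factor of $\Pi$ has modulus at most $1+8\operatorname{Re}\zeta/R$, because $l+m\le R/2$. There are at most $R/2$ factors, so $|\Pi|\le e^{4\operatorname{Re}\zeta}$ there.

The harmonic function

$$H(\zeta)=\frac{2\rho}\pi\operatorname{Re}\big(\zeta\ln(R/\zeta)\big)+(2\rho+4)\operatorname{Re}\zeta$$

equals $\rho|\zeta|$ on the diameter. On the arc it is at least $\rho R+4\operatorname{Re}\zeta$, since $\frac2\pi\vartheta\sin\vartheta+2\cos\vartheta\ge1$ for $|\vartheta|\le\pi/2$. The maximum principle gives $|h(m)|\le2Ue^{\rho m+H(m)}$. Moreover,

$$\Pi(m)=\binom{Bm+2m}{2m}^2\binom{l_0+2m}{l_0}^{-2}\ge(B/2)^{4m}(1+2m)^{-2l_0}.$$

Together with Eq. (16), this yields for large $m$

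$$|1-P(0)|\le2U(1+2m)^{2l_0}e^{-2m}\le e^{-m}U.$$

Eq. (17) now gives $1\le2e^{-m}U$. Hence $\mu_\tau\le4e^{-2m}$ in dimension $1+AB'm$, where $B'$ depends only on $\tau$. The intermediate dimensions follow by embedding. ∎

## 9 Proofs for Section 5

Proposition 4 is proved with three families of designs, each of which contains the origin. In each case $u$ denotes the minimum-norm interpolant with $u(0)=1$ and all other data zero, and $U=\|u\|_s\le\mu_\tau^{-1/2}$.

### 9.1 A cluster

The rates for this family are familiar from [2,3]. Fix $m\ge1$, take the points $0,h,\dots,mh$ on a line, and let $h\to0$. The Lagrange polynomials multiplied by $k_1(\cdot,x_j)$ are cardinal functions of norm $O(h^{-m})$. By Lemma 1, $\lambda\ge c_mh^{2m}$.

The divided difference of $u$ on the doubled nodes equals

$$2(m!)^{-2}h^{-2m-1}\sum_{j=1}^m\frac1j.$$

It is also a value of $u^{(2m+1)}/(2m+1)!$, which is $O(U)$. Hence $\mu_\tau=O(h^{4m+2})$.

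Since $v=h$, admissibility requires $\alpha+2m\beta\ge4m+2$ for every $m$. This gives $\alpha/2+\beta\ge3$ and $\beta\ge2$, and it gives $\alpha\ge2$ when $\beta=2$. The proposition is proved for $s\ge2$, and we assume $s<2$ from now on.

### 9.2 A long row

Let $\Omega\to\infty$, and put $h=\pi/\Omega$, $L=\Omega^2/4$, and $J=\lceil\Omega^4\rceil$. We write $a\lessapprox b$ for $a\le e^{o(L)}b$.

Suppose that $u$ and $\nabla u$ vanish at $x_0+jh\xi$ for $0<|j|\le J$, where $\xi$ is a unit vector. We claim that

$$|u(x_0)|\lessapprox e^{-4L/s}U.\tag{18}$$

The function $u(x_0+z\xi)e^{-z^2/\Omega^2}/\operatorname{sinc}^2(\Omega z)$ is holomorphic on the rectangle $|\operatorname{Re}z|\le(J+\frac12)h$, $|\operatorname{Im}z|\le\Omega/s$. By Eq. (6), its modulus on the horizontal sides is $\lessapprox Ue^{\Omega^2/s-2\Omega^2/s}=Ue^{-4L/s}$. On the vertical sides we have $|\sin\Omega z|\ge1$, so the modulus is at most $Ue^{O(\Omega^2)-\pi^2\Omega^4}$. The maximum principle proves Eq. (18).

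Now take the design $\{jh:|j|\le J\}\subset\mathbb R$. Its cardinal functions $\operatorname{sinc}(\Omega x-j\pi)$ and Eq. (9) give $\lambda^{-1/2}\lessapprox e^L$. Eq. (18) at the origin gives $\mu_\tau^{1/2}\lessapprox e^{-4L/s}$. Since $v=e^{-o(L)}$, admissibility requires $\beta\ge4/s$. This completes part (a).

### 9.3 A close pair among many rows

Fix $0<\nu\le5/(9-2s)$ and an integer $M\ge1$. Put $\delta=e^{-\nu L}$ and $\rho=\sqrt{1-\nu}$. Choose $3M$ pairwise non-parallel unit vectors $\xi_{r,l}\in\mathbb R^2$, indexed by $r\in\mathbb Z/M\mathbb Z$ and $l\in\{0,1,2\}$.

In the coordinates $(x,y)\in\mathbb R^2\times\mathbb R$, the design consists of the pair $(0,0)$, $(0,\delta)$ and the rows

$$\{(jh\,\xi_{m\bmod M,\,l},\;y_{m,l}):0<|j|\le J\},\qquad y_{m,l}=mh/\rho+l\delta,$$

for $0<|m|\le J$ and $l\in\{0,1,2\}$. The number of points is polynomial in $\Omega$. All distances except that of the pair are at least a constant times $h$, so $v=\delta$ for large $\Omega$.

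*The gradient-free matrix.* Fix a real Schwartz function $\psi$ on $\mathbb R^3$ with $\psi(0)=1$ whose Fourier transform is supported in the unit ball. For a row point $P=(jh\xi,y_{m,l})$, consider

$$\operatorname{sinc}(\Omega\,\xi\cdot x-j\pi)\;\operatorname{sinc}\Big(\frac{\rho\Omega(y-y_{m,l})}M\Big)\;\psi\big((x,y)-P\big)\prod_{\xi'\ne\xi}\frac{\det(\xi',x)}{\det(\xi',jh\xi)},$$

where $\xi'$ runs over the other chosen directions. This function equals one at $P$. The product vanishes on the pair and on the rows with other directions. The second factor vanishes on the other rows with direction $\xi$, and the first vanishes on the rest of the row of $P$. It is therefore a cardinal function.

Its $L^2$ norm is polynomially bounded in $\Omega$, and its frequencies satisfy $|\omega|\le\Omega\sqrt{1+M^{-2}}+1$. By Eq. (9), its norm in $\mathcal H_1$ is $\lessapprox e^{(1+M^{-2})L}$.

For the pair, start from the two functions $\psi$ and $\psi\sin(\rho\Omega y)/\sin(\rho\Omega\delta)$. Their norms are $\lessapprox e^{\rho^2L}/\delta=e^L$, and their values on the pair tend to $(1,1)$ and $(0,1)$. On the rows they are bounded by $2\|\psi\|_\infty$, since $|\sin(\rho\Omega y_{m,l})|=|\sin(l\rho\Omega\delta)|$. We remove these values with the row cardinal functions and take bounded linear combinations. This gives cardinal functions for the pair with the same norm bound as for the rows. By Lemma 1,

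$$\lambda^{-1/2}\lessapprox e^{(1+M^{-2})L}.\tag{19}$$

*The gradient-enhanced matrix.* Let $\phi(z)=u(0,z)$. Then $\phi(0)=1$ and $\phi'(0)=\phi(\delta)=\phi'(\delta)=0$. Applying Eq. (18) to each row gives $|\phi(y_{m,l})|\lessapprox e^{-4L/s}U$.

We integrate

$$\frac{\phi(z)\,e^{-z^2/\Omega^2}}{z^2(z-\delta)^2\prod_{l=0}^2\operatorname{sinc}(\rho\Omega(z-l\delta))}$$

around the rectangle $|\operatorname{Re}z|\le(J+\frac12)h/\rho$, $|\operatorname{Im}z|\le T$, where $T=3\rho\Omega/(2s)$. By Eq. (6), the horizontal sides contribute $\lessapprox Ue^{sT^2-3\rho\Omega T}=Ue^{-9\rho^2L/s}$. On the vertical sides each sine has modulus at least $\frac12$, so these sides are negligible, as in Section 9.2.

The residue at $\delta$ is zero, and the residue at the origin is $(2+o(1))\delta^{-3}$. The remaining poles are the points $y_{m,l}$, which are at most simple. At each of them the two sines that do not vanish have modulus at least $\delta$, so the residue is $\lessapprox\delta^{-2}|\phi(y_{m,l})|$. Therefore

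$$\delta^{-3}\lessapprox\big(e^{-9\rho^2L/s}+\delta^{-2}e^{-4L/s}\big)U.$$

The condition $\nu\le5/(9-2s)$ ensures that the second term is at least as large as the first. Hence

$$\mu_\tau^{1/2}\lessapprox\delta e^{-4L/s}=e^{-(\nu+4/s)L}.\tag{20}$$

We insert $v=e^{-\nu L}$ and Eqs. (19) and (20) into the definition of admissibility. Letting $\Omega\to\infty$, and then $M\to\infty$ and $\epsilon\to0$, gives

$$\frac{\alpha\nu}2+\beta\ge\nu+\frac4s.$$

For $\beta=4/s$ this forces $\alpha\ge2$, which is part (b). For $s=1$, $\alpha=0$, and $\nu=5/7$ it gives $\beta\ge33/7$, which is part (c). ∎
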